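# Kemeny's Constant Sets the Batch Size of Trust Region Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Performance bounds for trust region methods treat the advantage function as known, but an algorithm must estimate it from a batch of transitions. With exact advantages, Kemeny's constant $\kappa$ in the bound of Ma et al. (2021) can be replaced by an ergodicity coefficient that may be much smaller. We show that no such replacement is possible in the estimation error. Firstly, for $n$ states, $k$ actions and TD residuals of second moment at most $\sigma^2$, we prove that the minimax squared error from one trajectory of length $N$ is of order $\sigma^2\min\{1,(nk+\kappa)/N\}$. This holds for every $N$, without logarithmic factors or burn-in. With discounting, $\kappa$ becomes $\min\{\kappa,n/(1-\gamma)\}$. Secondly, we show that the ordinary batch TD critic attains this rate even when the batch is too short to reach every state. The proof rests on an exact identity between TD, first-visit Monte Carlo and a sum over loops. Finally, we obtain matching bounds on the batch size needed for a policy improvement step.

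## 1 Introduction

Trust region methods improve a policy by maximizing a surrogate objective near the current policy. The classical bounds on the error of this surrogate diverge as the discount factor tends to one. Zhang and Ross [2021] obtained a finite average-reward bound using Kemeny's constant. Ma et al. [2021] extended it to all discount factors and proposed Average Policy Optimization (APO), which estimates advantages from the residuals of a temporal difference (TD) critic.

Later work suggests that Kemeny's constant is the wrong quantity. Dai and Gluzman [2021] replaced it by an ergodicity coefficient, the smallest condition number of the steady-state distribution. Kemeny's constant adds up the relaxation times of all modes of the chain, so on $n$ states the replacement can save a factor of $n-1$.

These bounds concern an error of second order in the step size. Estimating the advantage causes an error of first order, which dominates for small steps. The usual fast rates for TD depend on the least visited state, through a smallest steady-state probability, a smallest eigenvalue or a hitting time. These quantities can be arbitrarily bad while Kemeny's constant stays fixed.

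In this paper we determine the first-order error at every batch size, under both criteria. Our lower bound shows that no value estimation technique can remove Kemeny's constant, even when the ergodicity coefficient is as small as possible. The harder direction is that no other property of the chain is needed. A short batch need not approximate the transition matrix, so instead of a perturbation argument we count the trajectories that share the same transitions.

## 2 Preliminaries

### 2.1 Average Reward MDPs

We consider finite MDPs with state set $\mathcal S$, $|\mathcal S|\ge2$, and action set $\mathcal A$. The pair $(r_t,s_{t+1})$ is drawn from a law that depends on $(s_t,a_t)$. The current policy $\pi$ gives every action positive probability. Its transition matrix $P_\pi$ is irreducible, but may be periodic or nonreversible.

Let $d_\pi$ be the steady-state distribution, $r_\pi$ the mean reward vector and $e$ the all-ones column. Put
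$$\eta_\pi=d_\pi r_\pi,\qquad Z_\pi=(I-P_\pi+ed_\pi)^{-1},\qquad V_\pi=Z_\pi(r_\pi-\eta_\pi e).$$
The true TD residual and the advantage function are
$$\delta_t=r_t-\eta_\pi+V_\pi(s_{t+1})-V_\pi(s_t),\qquad A_\pi(s,a)=\mathbb E[\delta_t\mid s_t=s,a_t=a].$$
Note that $\mathbb E[\delta_t\mid s_t]=0$. Our only moment assumption is
$$\mathbb E[\delta_t^2\mid s_t=s,a_t=a]\le\sigma^2\quad\text{for all }s,a.\tag{1}$$
In particular, $|A_\pi|\le\sigma$.

Let $H(x,y)$ be the mean hitting time of $y$ from $x$, with $H(x,x)=0$, and let $1,\lambda_2,\lambda_3,\dots$ be the eigenvalues of $P_\pi$. *Kemeny's constant* [Kemeny and Snell, 1960] is, for any $x$,
$$\kappa_\pi=\operatorname{tr}Z_\pi=1+\sum_y d_\pi(y)H(x,y)=1+\sum_{i\ge2}\frac1{1-\lambda_i}.$$
The *ergodicity coefficient* is
$$\tau_\pi=\max_{\|v\|_1=1,\ ve=0}\|vZ_\pi\|_1=\tfrac12\max_{x,y}\|Z_\pi(x,\cdot)-Z_\pi(y,\cdot)\|_1 .$$
The following relations are recalled in Appendix A.1. The first is due to Seneta [1993].
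$$\tau_\pi\le\kappa_\pi-1\le(|\mathcal S|-1)\tau_\pi,\qquad 2\kappa_\pi-1\ge|\mathcal S|.\tag{2}$$

### 2.2 Discounted Reward MDPs

For $\gamma<1$, trust region theory calls for samples from the discounted distribution $d_{\pi,\gamma}=(1-\gamma)d_0(I-\gamma P_\pi)^{-1}$. We obtain them by restarting from $d_0$ with probability $1-\gamma$ at each step.

The restarted process is an average reward MDP with steady-state distribution $d_{\pi,\gamma}$ [Dai and Gluzman, 2021]. The discounted Bellman equation is its Poisson equation, so its advantage function is the discounted advantage $A_{\pi,\gamma}$. We denote its Kemeny constant by $\kappa_{\pi,\gamma}$. For $\gamma<1$, the batch and assumption (1) refer to the restarted process. For $\gamma=1$ we omit the subscript.

### 2.3 Trust Region Method

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mu)$, where $\mu(s,a)=d_{\pi,\gamma}(s)\pi(a\mid s)$. Write a new policy as $\pi'=\pi(1+u)$ and set $\chi(\pi')=\|u\|$. Then $\chi(\pi')^2$ is the average $\chi^2$ divergence, which equals twice the average KL divergence to second order.

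For $\gamma=1$ the surrogate objective is $L_\pi(\pi')=\langle u,A_\pi\rangle$, and the known bounds read
$$|\eta_{\pi'}-\eta_\pi-L_\pi(\pi')|\le2\epsilon\,\xi\,\mathbb E_{s\sim d_\pi}\big[D_{\rm TV}(\pi'\,\|\,\pi)[s]\big],\qquad \epsilon=\max_s|\mathbb E_{a\sim\pi'}A_\pi(s,a)|.$$
Ma et al. have $\xi=\kappa_{\pi'}-1$, and Dai and Gluzman have $\xi=\tau_{\pi'}$. The right side is of second order in $u$. Hence the best gain in the region $\chi(\pi')\le\rho$ is $\rho\|A_\pi\|+O(\rho^2)$ as $\rho\to0$. Using an estimate $\hat A$ changes the surrogate by at most $\rho\|\hat A-A_\pi\|$, and this is the error we study.

## 3 Unified Batch Size Theory with Discounted and Average Criteria

### 3.1 General Formulation

Fix integers $n,k\ge2$ and a number $\kappa\ge n$. By (2), the restriction $\kappa\ge n$ loses at most a factor of two. Let $\mathcal C$ consist of all MDPs, policies and starting states with at most $n$ states and $k$ actions that satisfy (1) and $\kappa_\pi\le\kappa$.

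A batch is one trajectory of $N$ transitions under $\pi$. Define
$$\mathcal R_N=\inf_{\hat A}\sup_{\mathcal C}\mathbb E\|\hat A-A_{\pi,\gamma}\|^2,\qquad \Delta_\gamma=nk+\min\Big\{\kappa,\frac n{1-\gamma}\Big\},$$
with $\Delta_1=nk+\kappa$. Estimators may be randomized. Throughout, $C$ denotes a universal constant. All proofs are in Appendix A.

### 3.2 Advantage Estimation Bound

**Theorem 1.** *For every $\gamma\in(0,1]$ and every $N\ge1$,*
$$\frac{\sigma^2}{40}\min\Big\{1,\frac{\Delta_\gamma}N\Big\}\le\mathcal R_N\le C\sigma^2\min\Big\{1,\frac{\Delta_\gamma}N\Big\}.$$
*The lower bound holds even with known transition probabilities, deterministic rewards and $\tau_\pi=(\kappa-1)/(n-1)$. The upper bound is attained by Algorithm 1, which is given only $\sigma$ and satisfies, on every instance,*
$$\mathbb E\|\hat A-A_{\pi,\gamma}\|^2\le C\sigma^2\,\frac{|\mathcal S||\mathcal A|+\kappa_{\pi,\gamma}}N.\tag{3}$$

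**Remark 1.** By (2), the hard instances have the smallest ergodicity coefficient that their Kemeny constant allows. In the worst case, knowing $\tau_\pi$ therefore helps only through the inequality $\kappa_\pi-1\le(n-1)\tau_\pi$.

A classical efficiency calculation shows that the numerator in (3) is also optimal for each individual system with deterministic transitions. Every irreducible chain is induced by some policy in such a system.

**Proposition 1.** *Let $\gamma=1$. Fix any deterministic transitions with $n$ states and $k\ge2$ actions, and any policy as in Section 2.1. Let $\mathcal R_N^\circ$ be the minimax risk over reward laws satisfying (1), with the transitions known. Then*
$$\liminf_{N\to\infty}N\mathcal R_N^\circ\ge\sigma^2\big(n(k-2)+2\kappa_\pi-1\big)\ge\tfrac13\sigma^2(nk+\kappa_\pi).$$

### 3.3 Policy Improvement Bound

We now pass to the true average reward.

**Theorem 2.** *Let $\gamma=1$ and $0<g\le\sigma/2$, and consider the instances in $\mathcal C$ with $\|A_\pi\|\ge g$.*

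*(a) Let $0<\zeta\le1/4$ and $N\ge C\sigma^2(nk+\kappa)\log(1/\zeta)/g^2$. One can compute $\tilde A$ from the batch so that, with probability at least $1-\zeta$, every policy $\pi'=\pi(1+\beta\tilde A)$ with $0<\beta\le g^2/(8\kappa\sigma^3)$ satisfies*
$$\eta_{\pi'}-\eta_\pi\ge\tfrac12\,\chi(\pi')\,\|A_\pi\|>0.$$

*(b) Let $0<\rho\le g/\sigma$. Consider any update rule, even one that knows the transitions, whose output satisfies $\chi(\pi')\le\rho$. On some instance with $\tau_\pi=(\kappa-1)/(n-1)$, the best policy in this region gains exactly $\rho g$, whereas*
$$\mathbb E[\eta_{\pi'}-\eta_\pi]\le\rho g\sqrt{\frac{10Ng^2}{\sigma^2(nk+\kappa)}}.$$

*(c) For every update rule there is an instance on which*
$$\mathbb P(\eta_{\pi'}\le\eta_\pi)\ge\tfrac12\exp\!\Big(-\frac{4Ng^2}{\sigma^2\kappa}\Big).$$

**Remark 2.** A small step needs a batch of order $\sigma^2(nk+\kappa)/g^2$ to capture a constant fraction of the available gain, and such a batch suffices. For a fixed number of actions, strict improvement with probability $1-\zeta$ takes $\Theta(\sigma^2\kappa\log(1/\zeta)/g^2)$ transitions.

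## 4 Attaining the Bound with the TD Critic

### 4.1 Value Estimation

Fix a state $o$, called the *root*. An *excursion* runs from $o$ to the first return to $o$. Suppose first that the batch consists of $m$ excursions, of total length $T$. Set
$$\hat\eta=\frac1T\sum_{t<T}r_t,\qquad\hat\delta_t=r_t-\hat\eta+\hat V(s_{t+1})-\hat V(s_t),$$
where $\hat V$ solves
$$\sum_{t<T:\,s_t=x}\hat\delta_t=0\ \text{ for every visited }x,\qquad\sum_{t<T}\hat V(s_t)=0.\tag{4}$$
This is tabular least-squares TD [Bradtke and Barto, 1996], normalized by the Average Value Constraint of APO. The constraint fixes an additive constant and does not affect $\hat\delta_t$.

For a function $f$ of a transition, with value $f_t$ at time $t$, define $U_f$ on the visited states by
$$U_f(o)=0,\qquad\sum_{t<T:\,s_t=x}(f_t+\nabla_tU_f)=0\quad(x\ne o),\tag{5}$$
where $\nabla_tU=U(s_{t+1})-U(s_t)$. The solution exists and is unique because the observed transitions lead from every visited state to $o$. The same holds for (4), whose equation at $o$ follows from the others since $\sum_t\hat\delta_t=0$. By linearity,
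$$\hat\delta_t-\delta_t=\nabla_tU_\delta-(\hat\eta-\eta_\pi)(1+\nabla_tU_1).\tag{6}$$

We express $U_f$ through Monte Carlo returns. Assume for the moment that rewards take finitely many values, and regard each transition $(s,a,r,s')$ as a labelled edge from $s$ to $s'$. We use the following notation.

- $\mathcal W_m$ is the set of walks made of $m$ excursions.
- $\mathcal L_x$ is the set of walks of positive length from $x$ to $x$ that avoid $o$. We call them *loops*. They may revisit $x$.
- For a walk $w$, $[w]$ is its multiset of edges, $f(w)$ is the sum of $f$ along it, and $n_x(w)$ is the number of its steps taken from $x$.
- $\mathrm{MC}_x(w)$ is the first-visit Monte Carlo estimate. It averages, over the excursions that visit $x$, the sum of $f$ from the first visit to $x$ until the excursion ends.

**Lemma 1.** *Let $\Gamma$ be the edge multiset of a walk in $\mathcal W_m$ that visits $x\ne o$. Let $U_f$ be the solution of (5), which depends only on $\Gamma$. Then*
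$$\sum_{w\in\mathcal W_m:\,[w]=\Gamma}\big(U_f(x)-\mathrm{MC}_x(w)\big)=\sum_{(w,\ell)}\frac{f(\ell)}{n_x(\ell)},$$
*where the right sum is over $w\in\mathcal W_m$ avoiding $x$ and $\ell\in\mathcal L_x$ with $[w]+[\ell]=\Gamma$.*

Thus TD is Monte Carlo averaged over reorderings of the batch, plus a correction from loops that can be detached from it. In expectation, the correction is controlled by traces of matrices of the true chain.

For $W\subseteq\mathcal S\setminus\{o\}$, let $G_W=(I-P_\pi|_{W\times W})^{-1}$, extended by zeros. Write $G=G_{\mathcal S\setminus\{o\}}$ and $K_o=\operatorname{tr}G$. The average of $K_o$ over $o\sim d_\pi$ is $2(\kappa_\pi-1)$ by Lemma A.1.

**Proposition 2.** *For every root $o$ and every $m\ge1$,*
$$\mathbb E\sum_{t<T}(\nabla_tU_\delta)^2\le10\sigma^2K_o,\tag{7}$$
$$\mathbb E\Big(\sum_{t<T}U_1(s_t)-2K_oT\Big)^+\le3K_o^2.\tag{8}$$

Inequality (7) is the central estimate. It bounds the total squared error over the whole batch, from the first excursion onward. Inequality (8) controls the effect of estimating $\eta_\pi$.

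### 4.2 Policy Optimization

We estimate advantages by averaging residuals, which corresponds to $\lambda=0$ in the advantage estimator of APO.

**Algorithm 1: Advantage estimation from one batch**

*Input:* $N$ transitions and $\sigma$. If $N=1$, return $0$.

1. Let $N_1=\lfloor N/2\rfloor$. Draw $t_0$ uniformly from $\{0,\dots,N_1-1\}$ and set $o=s_{t_0}$.
2. Count the complete excursions in the $N_1$ transitions starting at $t_0$. If there are none, return $0$. Otherwise keep the first $m$, where $m$ is the largest power of two not exceeding the count.
3. Solve (4) on these excursions.
4. Let $\hat A(s,a)$ be the mean of $\hat\delta_t$ over the visits to $(s,a)$, clipped to $[-\sigma,\sigma]$. Use $0$ for unvisited pairs.

**Proposition 3.** *For fixed $o$ and $m$, steps 3 and 4 give*
$$\mathbb E\|\hat A-A_\pi\|^2\le\sigma^2\,\frac{24|\mathcal S||\mathcal A|+312K_o}{\mathbb ET}.$$

For the update in Theorem 2(a), we run Algorithm 1 on $O(\log(1/\zeta))$ consecutive blocks. We take the median at each pair $(s,a)$ and subtract its $\pi$-mean in each state to obtain $\tilde A$.

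## 5 Related Work

The closest statistical work is that of Cheikhi and Russo [2023]. They give an asymptotic theory of tabular batch TD and bound its error on value differences by a trajectory crossing time. Proposition 1 is in that asymptotic spirit, while Theorem 1 holds at every sample size.

Among finite-sample results, the pathwise bound of Lazaric et al. [2012] depends on the discount factor and an eigenvalue of the sample Gram matrix. The regenerative estimator of Dai and Walter [2021] has a guarantee in terms of hitting times. Peng [2026] proves near-minimax rates for asynchronous TD that include a coverage cost, and also uses rarely visited states in the lower bound. The average-reward rates of Tian et al. [2026] depend on a condition number. The sum in (7) is an empirical Dirichlet form, whose role in TD was developed by Ollivier [2018] and Liu and Olshevsky [2021]. Lee and Orabona [2026] control that form at a rate of order $N^{-1/2}$, and at a faster rate that depends on curvature. Several of these papers allow function approximation, which we do not. We know of no earlier $1/N$ advantage bound valid for all $N$ that depends on the chain only through Kemeny's constant.

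Singh and Sutton [1996] and Grünewälder and Obermayer [2011] identified cases in which batch TD equals Monte Carlo. The latter authors also studied the conditional expectation of Monte Carlo given the transition counts, and showed that it generally differs from TD on cyclic chains. Lemma 1 gives this difference exactly in the undiscounted case. Its proof uses tail swapping, as in Gessel and Viennot [1985], and the two-vertex case of the Euler tour count of van Aardenne-Ehrenfest and de Bruijn [1951]. Evaluating loop sums by traces is standard for Markov loop measures [Le Jan, 2011]. Amplifying confidence by medians is also a standard device.

## 6 Examples

### 6.1 Equal Mixing, Different Batch Sizes

Let $n\ge4$ be even, and let each action select the next state, so that $k=n$. Let $d$ be uniform, and let $F$ be the matrix that resamples the state uniformly within its own half of $\mathcal S$. For $h\ge1$, consider the policies with
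$$P_1=(1-1/h)I+ed/h,\qquad P_2=(1-1/h)F+ed/h.$$
Both have steady-state distribution $d$, spectral gap $1/h$ and ergodicity coefficient $h$. For both, the largest total variation distance between rows of the $t$-th power is $(1-1/h)^t$.

Their Kemeny constants are $1+(n-1)h$ and $n+h-1$. Take $h=n^2$. By Proposition 1, the minimax risk under the first policy is at least $\sigma^2n^3/N$ for large $N$. By (3), the risk under the second is $O(\sigma^2n^2/N)$ for all $N$.

### 6.2 Batches Shorter Than the Hitting Time

In $P_1$, replace $d$ by a distribution with mass $1-q$ on one state and $q/(n-1)$ on each of the others. Kemeny's constant is unchanged, but the hitting time of a light state is $(\kappa_\pi-1)/q$. As $q\to0$, any guarantee that waits for all states to be visited becomes vacuous, while (3) is unaffected. These chains give our lower bounds.

## 7 Conclusion

Kemeny's constant can be improved in the second-order term of the trust region bound, but it is the correct constant in the first-order estimation error. In the tabular case, no critic improves on batch TD by more than a universal factor in minimax risk, at any batch size. Our results concern a single update, are sharp for the class defined by (1), and do not optimize numerical constants. Extending them to function approximation remains open.

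## A Proofs

### A.1 Preliminaries

We drop the subscript $\pi$ where no confusion arises and write $K=K_o$. We use these standard facts about irreducible chains [Aldous and Fill, 2002, Chapter 2].

- $Z(z,z)-Z(y,z)=d(z)H(y,z)$.
- $G(y,x)\le G(x,x)=d(x)\big(H(x,o)+H(o,x)\big)$.
- Starting from $x\ne o$, the number of visits to $x$ before $o$ is geometric with mean $G(x,x)$.
- An excursion takes on average $d(x)/d(o)$ steps from $x$.

The first fact gives
$$\sum_z(Z(x,z)-Z(y,z))^+\le\sum_{z\ne y}(Z(z,z)-Z(y,z))=\kappa_\pi-1.$$
Each term of the middle sum is at most $\tau_\pi$. Together with $\operatorname{Re}\frac1{1-\lambda_i}\ge\frac12$, this proves (2).

**Lemma A.1.** *Let $\bar T=\mathbb ET=m/d(o)$, and let $N_{sa}$ count the visits to $(s,a)$ in $m$ excursions.*

*(a) $K\ge1$, $\operatorname{tr}(G^2)\le K^2$ and $\sum_od(o)K_o=2(\kappa_\pi-1)$.*

*(b) From any $x\ne o$, the hitting time $T_o$ of $o$ satisfies $\mathbb E_xT_o^j\le j!\,K^j$. Also, $1/d(o)\le2K$.*

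*(c) $\operatorname{Var}T\le4K\bar T$ and $\operatorname{Var}N_{sa}\le\bar T\mu(s,a)\big(1+2\pi(a\mid s)G(s,s)\big)$.*

*Proof.* Part (a) follows from the facts above. For (b), every row sum of $G$ is at most $K$. Since $T_o^j\le j!\,\#\{0\le t_1\le\dots\le t_j<T_o\}$, we have $\mathbb E_xT_o^j\le j!\,(G^je)(x)\le j!\,K^j$. The mean return time to $o$ is at most $1+K\le2K$.

For (c), excursions are independent, so it suffices to take $m=1$. The Markov property gives $\mathbb ET^2\le2\,\mathbb E\sum_{t<T}(T-t)\le4K\,\mathbb ET$. After each visit to $(s,a)$, the expected number of further visits is at most $\pi(a\mid s)G(s,s)$. Expanding $N_{sa}^2$ gives the last bound. ∎

**Lemma A.2.** *For $\gamma<1$, $\ \kappa_{\pi,\gamma}-1\le\min\{2(\kappa_\pi-1),\,(|\mathcal S|-1)/(1-\gamma)\}$.*

*Proof.* The restarted chain has eigenvalues $1,\gamma\lambda_2,\gamma\lambda_3,\dots$. With $R=(I-\gamma P)^{-1}$, it follows that
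$$\kappa_{\pi,\gamma}-1=\operatorname{tr}R-\frac1{1-\gamma}=\sum_{z\ne o}\big(R(z,z)-R(o,z)\big).$$
Each term is at most $1/(1-\gamma)$. Splitting at the first visit to $o$ shows that it is also at most $G(z,z)$. Average over $o\sim d$. ∎

### A.2 Main Results

**Proof of Lemma 1.** Make repeated edges of $\Gamma$ distinguishable. This multiplies both sides by the product of the factorials of their multiplicities.

A *segment* is a walk of positive length whose endpoints lie in $\{o,x\}$ and whose interior vertices do not. Let $\Pi$ range over the partitions of the edges of $\Gamma$ into segments. Each $\Pi$ has $m$ segments starting at $o$ and $\nu=n_x(\Gamma)$ starting at $x$. Let $J(\Pi)$ be the number of segments from $x$ to $o$. Since in-degree equals out-degree at $x$, this is also the number from $o$ to $x$. Let $R(\Pi)$ be the sum of $f$ over all segments starting at $x$. We claim that
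$$\sum_\Pi\big(R(\Pi)-J(\Pi)U_f(x)\big)=0.\tag{9}$$

For an edge $\omega$ from $v$ to $v'$, put $\tilde f(\omega)=f(\omega)+U_f(v')-U_f(v)$. By telescoping, the left side of (9) is $\sum_\omega c(\omega)\tilde f(\omega)$, where $c(\omega)$ counts the partitions in which $\omega$ lies on a segment starting at $x$.

The count $c(\omega)$ depends only on $v$. It is zero if $v=o$, and it is the number of all partitions if $v=x$. Otherwise, take two edges $\omega,\omega'$ leaving $v$. Consider the partitions in which exactly one of them lies on a segment starting at $x$. Exchange the two suffixes that begin with $\omega$ and $\omega'$. This is an involution that exchanges the roles of the two edges, so $c(\omega)=c(\omega')$. By (5), $\tilde f$ sums to zero over the edges leaving each $v\ne o$. This proves (9).

Cutting a walk $w$ with $[w]=\Gamma$ at its visits to $\{o,x\}$ gives a partition with $J\ge1$ and $\mathrm{MC}_x(w)=R/J$. Each partition with $J\ge1$ comes from exactly $m!\,(\nu-1)!\,J$ walks. To see this, order the segments from $o$ arbitrarily, and order those from $x$ so that the last one ends at $o$. Cut the second list after each segment that ends at $o$. Insert the $j$-th resulting block after the $j$-th segment from $o$ to $x$. Every walk arises exactly once in this way.

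Each partition with $J=0$ comes from exactly $m!\,\nu!$ pairs $(w,\ell)$, all with $f(\ell)=R$ and $n_x(\ell)=\nu$. The two sides of the lemma are therefore
$$m!\,(\nu-1)!\sum_{\Pi:\,J\ge1}\big(JU_f(x)-R\big)\qquad\text{and}\qquad m!\,(\nu-1)!\sum_{\Pi:\,J=0}R.$$
They are equal by (9). ∎

**Proof of Proposition 2.** Given all states and actions, the rewards are independent and the sum in (7) is a quadratic polynomial in them. Its expectation is unchanged if each reward law given $(s,a,s')$ is replaced by a two-point law with the same mean and variance. Inequality (8) does not involve rewards. We may therefore apply Lemma 1.

Let $p(w)$ be the product of the probabilities of the steps of $w$. It depends only on $[w]$, and it is the law of the batch on $\mathcal W_m$. Writing $|\ell|$ for the length of a loop, we have
$$\sum_{x\ne o}\sum_{\ell\in\mathcal L_x}p(\ell)|\ell|=\sum_{j\ge1}j\operatorname{tr}\big((P|_{\mathcal S\setminus\{o\}})^j\big)\le\operatorname{tr}(G^2)\le K^2.\tag{10}$$
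Together with $\mathbb ET^2<\infty$, this makes all the sums below absolutely convergent.

*Step 1: an exact formula.* Take $f=\delta$, and let $f_x(w)$ be the sum of $f$ over the steps of $w$ taken from $x$. Let $B$ be the set of states visited by the batch $w$. The batch is a closed walk, so (5) gives
$$\sum_t(\nabla_tU_f)^2=-2\sum_tU_f(s_t)\nabla_tU_f=2\sum_{x\in B\setminus\{o\}}f_x(w)U_f(x).\tag{11}$$
This identity holds for any $f$.

Multiply Lemma 1 by $p(\Gamma)f_x(\Gamma)$ and sum over $\Gamma$ and $x$. For $w$ avoiding $x$, the multiset $[w]+[\ell]$ belongs to a walk in $\mathcal W_m$ exactly when $\ell$ shares a vertex with $w$. Hence
$$\frac12\,\mathbb E\sum_t(\nabla_tU_f)^2=\sum_{x\ne o}\mathbb E\big[f_x(w)\mathrm{MC}_x(w);\,x\in B\big]+\mathbb E\Lambda(B),\tag{12}$$
where
$$\Lambda(B)=\sum_{x\notin B}\ \sum_{\ell\in\mathcal L_x:\ \ell\text{ meets }B}p(\ell)\frac{f_x(\ell)}{n_x(\ell)}f(\ell).$$

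*Step 2: the Monte Carlo term.* Condition on the number $J\ge1$ of excursions that visit $x$. By the strong Markov property, their portions from the first visit to $x$ onward are independent copies of the walk from $x$ to $o$. In the $j$-th portion, let $R_j$ be the sum of $f$ and $\Phi_j$ its sum over the steps taken from $x$. Both are stopped sums of martingale differences. They have mean zero and
$$\mathbb E[\Phi_jR_j]=G(x,x)\,\mathbb E[\delta_t^2\mid s_t=x]\le\sigma^2G(x,x).$$
Since $f_x(w)\mathrm{MC}_x(w)=J^{-1}\sum_{i,j}\Phi_iR_j$, the first term on the right of (12) is at most $\sigma^2\,\mathbb E\sum_{x\in B}G(x,x)$.

*Step 3: the loop term.* A loop $\ell\in\mathcal L_x$ consists of $n_x(\ell)$ successive returns to $x$. Rotating these returns preserves $p(\ell)$, $f(\ell)$ and the vertex set. We may therefore replace $f_x(\ell)/n_x(\ell)$ in $\Lambda(B)$ by the value $f(\ell_1)$ on the first step.

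For $i=1,2$, define $Q_i(x,y)=\mathbb E[\delta_t^i\,\mathbf 1\{s_{t+1}=y\}\mid s_t=x]$. The entry $G_W(y,z)$ is the total weight of walks from $y$ to $z$ inside $W$. Splitting $f(\ell)$ into its first step and its later steps gives, for $x\in W$,
$$\sum_{\ell\in\mathcal L_x:\ \ell\text{ inside }W}p(\ell)f(\ell_1)f(\ell)=(Q_2G_W)(x,x)+(Q_1G_W)^2(x,x).\tag{13}$$
The first term on the right lies in $[0,\sigma^2G(x,x)]$.

For the second term, put $X=Q_1G_W$ and $\psi_z=G_W(\cdot,z)$. Since $\mathbb E[\delta_t\mid s_t]=0$, the Cauchy–Schwarz inequality gives
$$X(x,z)^2\le\sigma^2\sum_yP(x,y)\big(\psi_z(y)-\psi_z(x)\big)^2.$$
The function $\psi_z$ vanishes outside $W$ and satisfies $(I-P)\psi_z=\mathbf 1_z$ on $W$. Stationarity of $d$ then yields
$$\sum_xd(x)X(x,z)^2\le2\sigma^2\sum_xd(x)\psi_z(x)\,[(I-P)\psi_z](x)=2\sigma^2d(z)G_W(z,z).$$
By the inequality of arithmetic and geometric means,
$$\sum_x|X^2(x,x)|\le\sum_{x,z}|X(x,z)X(z,x)|\le\sum_{x,z}\frac{d(x)}{d(z)}X(x,z)^2\le2\sigma^2\operatorname{tr}G_W\le2\sigma^2K.$$

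Now $\Lambda(B)$ is the sum over $x\notin B$ of (13) for $W=\mathcal S\setminus\{o\}$ minus (13) for $W=\mathcal S\setminus B$. Therefore
$$\Lambda(B)\le\sigma^2\sum_{x\notin B}G(x,x)+4\sigma^2K.$$
With Step 2, the right side of (12) is at most $5\sigma^2K$. This proves (7).

*Step 4: proof of (8).* Take $f=1$, and put
$$Y=\sum_tU_1(s_t),\qquad Y_0=\sum_{x\in B\setminus\{o\}}n_x(w)\mathrm{MC}_x(w).$$
Walks with the same edge multiset are equally likely. Lemma 1 therefore gives $Y=\mathbb E[Y_0\mid[w]]+Y_1$, where $Y_1\ge0$ and, by (10), $\mathbb EY_1\le K^2$.

The length $T$ is determined by $[w]$. We apply Jensen's inequality, the bound $H(x,o)\le K$ and the inequality $(v-K)^+\le v^2/(4K)$ to get
$$\mathbb E(Y-2KT)^+\le K^2+\frac1{4K}\sum_{x\ne o}\mathbb E\big[n_x(w)\big(\mathrm{MC}_x(w)-H(x,o)\big)^2;\,x\in B\big].$$
Use the notation of Step 2 with $f=1$, and put $v_j=R_j-H(x,o)$. The $v_j$ have mean zero. Given $J\ge1$, the quantity inside the last expectation therefore has mean
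$$\frac1J\,\mathbb E[\Phi_1v_1^2]+\frac{J-1}J\,\mathbb E\Phi_1\,\mathbb Ev_1^2.$$
We have $\mathbb E\Phi_1=G(x,x)$ and $\mathbb E\Phi_1^2\le2G(x,x)^2$. Lemma A.1 gives $\mathbb Ev_1^2\le2K^2$ and $\mathbb ER_1^4\le24K^4$. Since $v_1^2\le R_1^2+K^2$, Cauchy–Schwarz gives $\mathbb E[\Phi_1v_1^2]\le(\sqrt{48}+1)K^2G(x,x)$. The displayed mean is thus at most $8K^2G(x,x)$. Summing over $x$ proves (8). ∎

**Proof of Proposition 3.** Let $M=\sum_{t<T}\delta_t$. By telescoping, $\hat\eta-\eta=M/T$, and by martingale orthogonality, $\mathbb EM^2\le\sigma^2\bar T$. Using (6), $\sum_t\nabla_tU_1=0$ and (11) with $f=1$, we obtain
$$\mathcal E:=\sum_t(\hat\delta_t-\delta_t)^2\le2\sum_t(\nabla_tU_\delta)^2+\frac{2M^2}{T^2}(T+2Y).$$
Let $\Omega=\{T\ge\bar T/2,\ Y\le3KT\}$. Chebyshev's inequality with Lemma A.1, and Markov's inequality with (8), give
$$\mathbb P(\Omega^c)\le\frac{16K}{\bar T}+\frac{3K^2}{K\bar T/2}=\frac{22K}{\bar T}.$$
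On $\Omega$, the last term in the bound for $\mathcal E$ is at most $28KM^2/\bar T$. With (7), this gives $\mathbb E[\mathcal E;\Omega]\le48\sigma^2K$.

Call $(s,a)$ *covered* if $N_{sa}\ge\bar T\mu(s,a)/2$. The squared error at any pair is at most $4\sigma^2$, so $\Omega^c$ contributes at most $88\sigma^2K/\bar T$ to the risk. By Chebyshev's inequality and Lemma A.1, uncovered pairs contribute at most
$$4\sigma^2\sum_{s,a}\frac{4\big(1+2\pi(a\mid s)G(s,s)\big)}{\bar T}=\frac{16\sigma^2(|\mathcal S||\mathcal A|+2K)}{\bar T}.$$

Let $\mathcal E_{sa}$ be the part of $\mathcal E$ coming from visits to $(s,a)$. Let $M_{sa}$ be the sum of $\delta_t-A(s,a)$ over those visits, so that $\mathbb EM_{sa}^2\le\sigma^2\bar T\mu(s,a)$. Clipping does not increase the error. For a covered pair, therefore,
$$\mu(s,a)\big(\hat A-A\big)(s,a)^2\le2\mu(s,a)\Big(\frac{\mathcal E_{sa}}{N_{sa}}+\frac{M_{sa}^2}{N_{sa}^2}\Big)\le\frac{4\mathcal E_{sa}}{\bar T}+\frac{8M_{sa}^2}{\bar T^2\mu(s,a)}.$$
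On $\Omega$, covered pairs thus contribute at most $\sigma^2(192K+8|\mathcal S||\mathcal A|)/\bar T$. Adding the three contributions completes the proof. ∎

**Proof of Theorem 1.**

*Upper bound.* The loss never exceeds $4\sigma^2$. By Section 2.2 and Lemma A.2, it suffices to prove (3) for $\gamma=1$ and $N\ge2$. Condition on $t_0$ and on the root $o$. For the analysis, continue the trajectory indefinitely, so that the estimate based on $m$ excursions is defined for every $m$. We claim that the conditional risk is at most
$$C\sigma^2(|\mathcal S||\mathcal A|+K_o)/N_1.\tag{14}$$

This is immediate if $N_1<8K$. Otherwise $N_1d(o)\ge4$ by Lemma A.1. Hence there is a power of two $m_0\ge1$ with $\bar T_0:=m_0/d(o)\in(N_1/4,N_1/2]$. By Chebyshev's inequality, the first $m_0$ excursions take more than $N_1$ steps with probability at most $8K/N_1$. Likewise, the first $8m_0$ take at most $N_1$ steps with probability at most $8K/N_1$.

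Outside these two events, the algorithm selects $m\in\{m_0,2m_0,4m_0\}$. Its loss is then at most the sum of the losses for these three fixed values. Proposition 3 gives (14).

It remains to average over the root. If $v$ is the law of $s_0$, the root has law $\bar v=N_1^{-1}\sum_{t<N_1}vP^t$, and
$$\bar v-d=N_1^{-1}(v-vP^{N_1})Z.$$
By (2), its total variation distance from $d$ is at most $(\kappa_\pi-1)/N_1$. Replacing $\bar v$ by $d$ therefore changes the risk by at most $4\sigma^2(\kappa_\pi-1)/N_1$. Averaging (14) under $d$, with Lemma A.1(a) and $N_1\ge N/3$, proves (3).

*Lower bound.* Take states $0,\dots,n-1$, and start the batch at $0$. For $0<q\le1/2$, put $d(0)=1-q$ and $d(i)=q/(n-1)$ for $i\ge1$. Let $d_0=d$ and $h=(\kappa-1)/(n-1)\ge1$. Every action has transition matrix
$$(1-1/h)I+ed/h.$$
Then $Z=h(I-ed)+ed$, so $\kappa_\pi=\kappa$ and $\tau_\pi=h$. The restarted chain has the same form, with $h$ replaced by $h_\gamma=(1-\gamma+\gamma/h)^{-1}$.

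Let $b=\lfloor k/2\rfloor$, and let $\pi$ be uniform on the $2b$ actions $(j,\pm)$, $1\le j\le b$. The reward is $0$ in state $0$. In state $i\ge1$, action $(j,\pm)$ earns $\pm\sigma\theta_{ij}$, where the signs $\theta_{ij}$ are independent and uniform. Then $r_\pi=0$, so the residuals and advantages equal the rewards. Assumption (1) holds, and $\|A_{\pi,\gamma}\|^2=\sigma^2q$.

The states and actions are independent of the signs. The sign $\theta_{ij}$ is revealed only when an action $(j,\pm)$ is taken in state $i$. At each time this has probability at most $q/((n-1)b)$. It also requires a first entry into $i$, which at each time has probability at most $q/((n-1)h_\gamma)$. Therefore
$$\mathbb P(\theta_{ij}\text{ is revealed})\le Nq/D,\qquad D=(n-1)\max\{b,h_\gamma\}.\tag{15}$$
We have $(n-1)b\ge nk/6$ and $(n-1)h_\gamma\ge\frac14\min\{\kappa,n/(1-\gamma)\}$. Hence $\Delta_\gamma\le10D$.

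Given the batch, unrevealed signs remain uniform. The Bayes risk is thus at least $\sigma^2q(1-Nq/D)$. Choosing $q=\frac12\min\{1,D/N\}$ gives at least $\frac14\sigma^2\min\{1,D/N\}$, as required. A start from $d$ would lose at most a factor of two, since $d(0)\ge1/2$. ∎

**Proof of Proposition 1.** Let the rewards be Gaussian, with mean vector $\theta$ indexed by state-action pairs and variance $v\in(0,\sigma^2)$. The advantage is a linear function $\Psi\theta$. Since the transitions are deterministic, the left side of (1) equals $v+(\Psi\theta)(s,a)^2$. Thus (1) holds for $\theta$ in a small cube around zero.

Choose a smooth product prior on this cube that vanishes at its boundary and has finite Fisher information $I_0$ in each coordinate. The Fisher information of the batch is diagonal and independent of $\theta$. Its entries $I_i$ are the expected visit counts divided by $v$, so $I_i/N\to\mu(i)/v$.

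In this setting, the van Trees inequality [Gill and Levit, 1995] states that every estimator of $\sum_ic_i\theta_i$ has Bayes squared error at least $\sum_ic_i^2/(I_i+I_0)$. Applying it to each coordinate of $\Psi\theta$ gives
$$\liminf_NN\mathcal R_N^\circ\ge v\sum_i\frac{\|\Psi\mathbf 1_i\|^2}{\mu(i)}=v\,\|\Psi\|_{\rm HS}^2,$$
where the Hilbert–Schmidt norm is taken in $L^2(\mu)$.

Rewards with zero $\pi$-mean in every state form a subspace of dimension $n(k-1)$, on which $\Psi$ is the identity. Its orthogonal complement has the orthonormal basis $\mathbf 1_z/\sqrt{d(z)}$, $z\in\mathcal S$. For the reward $\mathbf 1_z$, put $f=\mathbf 1_z-d(z)e$ and $V=Zf$. The advantage is $V(s')-(PV)(s)$, where $s'$ is the successor of $(s,a)$. Using $PV=V-f$ and $dV=0$, we find
$$\|\Psi\mathbf 1_z\|^2=\|V\|^2-\|PV\|^2=2\langle V,f\rangle-\|f\|^2=d(z)\big(2Z(z,z)-d(z)-1\big).$$
Hence $\|\Psi\|_{\rm HS}^2=n(k-1)+2\kappa_\pi-1-n$. Letting $v\uparrow\sigma^2$ gives the first inequality. By (2), the quantity $n(k-2)+2\kappa_\pi-1$ is at least both $nk/2$ and $\kappa_\pi$, which gives the second. ∎

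**Proof of Theorem 2.**

(a) Split the batch into $L$ blocks of length $\lfloor N/L\rfloor$, where $L$ is the least odd integer with $L\ge32\log(1/\zeta)$. Call a block *good* if its estimate has error at most $g/8$ in norm. Bound (3) holds from every starting state. For $C$ large enough, Markov's inequality therefore shows that each block is good with probability at least $7/8$, given the earlier blocks. By the Azuma–Hoeffding inequality, at least $3L/4$ blocks are good with probability at least $1-e^{-L/32}\ge1-\zeta$.

On this event, at each pair $(s,a)$ at least $L/4$ good blocks err by at least as much as the median. The squared norm of the error of the median is thus at most $(4/L)\cdot L(g/8)^2$. Subtracting $\pi$-means is an orthogonal projection that fixes $A$. Hence $\|\tilde A-A\|\le g/4$.

We also have $|\tilde A|\le2\sigma$ and $\mathbb E_{a\sim\pi}\tilde A(s,a)^2\le\sigma^2$. So $\pi'$ is a fully supported policy with $\|\pi'(\cdot\mid s)-\pi(\cdot\mid s)\|_1\le\beta\sigma$. The identity $d_{\pi'}-d_\pi=d_{\pi'}(P_{\pi'}-P_\pi)Z_\pi$ and (2) give $\|d_{\pi'}-d_\pi\|_1\le\kappa\beta\sigma$. By the performance difference formula $\eta_{\pi'}-\eta_\pi=\mathbb E_{s\sim d_{\pi'},a\sim\pi'}A(s,a)$,
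$$\eta_{\pi'}-\eta_\pi=\beta\,\mathbb E_{s\sim d_{\pi'},a\sim\pi}[\tilde AA]\ge\beta\langle\tilde A,A\rangle-\kappa\beta^2\sigma^3\ge\Big(\frac34-\frac18\Big)\beta\|A\|^2.$$
Since $0<\chi(\pi')=\beta\|\tilde A\|\le\frac54\beta\|A\|$, part (a) follows.

(b) Use the lower bound family of Theorem 1 with $q=g^2/\sigma^2$, so that $\|A\|=g$. Actions do not affect transitions, and therefore $\eta_{\pi'}-\eta_\pi=\langle u,A\rangle$ exactly. The choice $u=\rho A/g$ defines a policy and attains the maximum gain $\rho g$.

Let $\bar A$ be the posterior mean of $A$. It agrees with $A$ where the sign is revealed and is zero elsewhere. By (15), $\mathbb E\|\bar A\|^2\le g^2Nq/D$. Averaging over the signs,
$$\mathbb E\langle u,A\rangle=\mathbb E\langle u,\bar A\rangle\le\rho g\sqrt{Nq/D}.$$
Some choice of signs has expected gain at most this average. Now use $\Delta_1\le10D$.

(c) Use the same family with two states and two actions, so that $h=\kappa-1\ge\kappa/2$. The batch stays in state $0$ with probability $(1-q/h)^N\ge e^{-4Nq/\kappa}$. On this event the output is independent of the single unknown sign, and reversing that sign reverses the gain. The gain is therefore nonpositive with conditional probability at least $1/2$. One of the two signs satisfies the stated bound. ∎
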